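# Koopman Subspace Predictors with Learned Observables: Exact Excitation Conditions for Multisine Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which multisine experiments determine the input matrix of a linear-in-control Koopman subspace predictor when the observables are learned from the same data. Persistency of excitation does not suffice, because the observables can learn to predict future inputs from past data. We show that the answer depends on the number $r$ of rationally independent frequencies. Consider stable analytic systems with $n$ states, $m$ inputs and a minimal linearization, a window of $\ell$ past inputs, and a horizon $N$. For $q$ nonresonant sinusoids with generic coefficients, the exact condition is $r\ge n+m\ell$ and $2q\ge n+m\ell+mN$. Below the first threshold, every input matrix fits the data arbitrarily well, even for a linear system. The first threshold does not grow with the horizon, and it remains sufficient at equality, where future inputs are locally functions of past data. The proof constructs instrumental variables that are orthogonal to all observables at once. An explicit example gives a predictor with zero error and an input gain of the wrong sign.

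## I. Introduction

Koopman predictors that are linear in the control input turn nonlinear predictive control into quadratic programming [1]. Building on [2], de Jong, Breschi, Schoukens and Lazar [3] learn such a predictor over the whole horizon. Its first term consists of neural observables of past inputs and outputs, and its second term is a constant matrix acting on future inputs. Both terms are fitted jointly to a multisine experiment. The learned observables then enter a second regression, whose rank condition is to be secured by persistency of excitation.

Joint fitting creates a difficulty that linear subspace identification does not have. A persistently exciting input cannot be predicted *linearly* from a short past. It may still be predictable nonlinearly, and then the observables can take over the role of the input matrix. The training error does not reveal this, although the input matrix is what tells a controller the effect of its decisions.

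Existing excitation conditions do not settle when this happens. For linear systems, the fundamental lemma [4] and the counting of spectral lines [5] are classical; see [6] for a recent frequency-domain discussion. Nonlinear extensions fix a dictionary [7] or assume an exact finite Koopman embedding [8]. The zero–one law of [9] shows that generic inputs identify an analytic system whenever some input does, again for a given dictionary. In semiparametric regression, the linear part is identified when a conditional covariance is nonsingular [10], but this is assumed rather than derived from an experiment. Delay embedding theorems [11], [12] suggest that low-dimensional inputs should fail. They do not say which inputs succeed.

Motivated by this gap, we determine the informative multisines. Let $d=n+m\ell$ be the number of degrees of freedom of the past window. Firstly, we show that with fewer than $d$ independent frequencies the input matrix is lost completely, however many sinusoids are used. This holds for linear systems, and for nonlinear ones at small amplitude. The proof adapts the transversality idea behind [11], [12].

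Secondly, and this is our main result, we show that $d$ independent frequencies suffice at every horizon, provided the classical count of spectral lines is met. Filling an open set of regressors would take $d+mN$ independent frequencies, and a local argument needs at least $d+1$. Our proof is therefore global. It uses the fact that a map from a torus to Euclidean space has degree zero, and reduces the question to a moment problem in several variables. The monodromy method for such problems comes from the one-variable theory of Pakovich [13]; see also [14].

Section II states the problem. Sections III and IV prove necessity and sufficiency, and Section V gives examples. The moment problem is solved in the Appendix.

*Notation and basic definitions.* The operator $\operatorname{col}$ stacks its arguments, and norms are Euclidean unless stated otherwise. The unit circle is $\mathbb T$, and integrals over compact groups use normalized Haar measure. We write $t^\alpha=t_1^{\alpha_1}\cdots t_r^{\alpha_r}$. An *interval* is a finite, possibly empty, set of consecutive integers. A map is *admissible* if it is continuous and vanishes at the origin, which is the assumption placed on observables in [3].

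## II. Preliminaries & problem statement

We consider the unknown system
$$x(k+1)=f(x(k),u(k)),\qquad y(k)=h(x(k)),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Given a window length $T_{\rm ini}\geq 1$ and a horizon $N\ge1$, set
$$\ell:=T_{\rm ini}-1,\qquad d:=n+m\ell .$$

**Assumption II.1.** The maps $f,h$ are real analytic and vanish at the origin. In the linearization $(A,B,C)$ at the origin, $A$ is Schur, $(A,B)$ is controllable, and $\operatorname{col}(C,CA,\dots,CA^\ell)$ has rank $n$.

The past and future data are
$$\begin{aligned}
\mathbf u_{\rm ini}(k)&:=\operatorname{col}(u(k-\ell),\dots,u(k-1)),&\mathbf u_f(k)&:=\operatorname{col}(u(k),\dots,u(k+N-1)),\\
\mathbf y_{\rm ini}(k)&:=\operatorname{col}(y(k-\ell),\dots,y(k)),&\mathbf y_f(k)&:=\operatorname{col}(y(k+1),\dots,y(k+N)),
\end{aligned}$$
and $\mathbf x_{\rm ini}:=\operatorname{col}(\mathbf u_{\rm ini},\mathbf y_{\rm ini})$. The learning step of [3] fits
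$$\hat{\mathbf y}_f=F(\mathbf x_{\rm ini})+\Gamma\mathbf u_f,\qquad F=\Psi\varphi,\tag{2}$$
by least squares over the observables $\varphi$ and the matrices $\Psi,\Gamma$. We let $F$ range over all admissible maps. Any class that approximates these uniformly on compact sets, such as $\tanh$ networks of unrestricted width, gives the same infima.

Let $\omega_1,\dots,\omega_q\in(0,\pi)$ be distinct, $I:=\{\pm1,\dots,\pm q\}$ and $\zeta_{\pm i}:=e^{\pm\mathrm i\omega_i}$. The input is the multisine
$$u(k)=\sum_{i\in I}c_i\zeta_i^k,\qquad c_{-i}=\bar c_i\in\mathbb C^m.\tag{3}$$
We regard $c=(c_1,\dots,c_q)$ as a point of $\mathbb R^{2mq}$ with Lebesgue measure. For $g\in\mathbb C^q$, put $g_{-i}:=\bar g_i$ and $gc:=(g_ic_i)_i$. With $\zeta:=(\zeta_1,\dots,\zeta_q)$ and $U(c):=\sum_{i\in I}c_i$, we have $u(k)=U(\zeta^kc)$.

**Definition II.2.** The *phase group* $G$ of a single record is the closure of $\{\zeta^k:k\in\mathbb Z\}$ in $\mathbb T^q$. When many records with coefficients $gc$ are pooled, with $g$ drawn independently and uniformly from $\mathbb T^q$, we set $G=\mathbb T^q$. The *rank* of the experiment is $r:=\dim G$. The experiment is *nonresonant* if the characters $g\mapsto g_i$, $i\in I$, are distinct on the identity component $G_0$ of $G$.

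For a single record, Kronecker's theorem gives
$$r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{2\pi,\omega_1,\dots,\omega_q\}-1,$$
and nonresonance means that no ratio $\zeta_i/\zeta_j$ with $i\ne j$ is a root of unity. A periodic record has rank $0$, and harmonics of one frequency have rank at most $1$. Pooled experiments are nonresonant and have rank $q$.

The data are taken in steady state. We fix a connected, open, $\mathbb T^q$-invariant set $\mathcal C\ni0$ and a real analytic map $X:\mathcal C\to\mathbb R^n$ such that
$$X(\zeta c)=f(X(c),U(c)),\qquad X(0)=0.\tag{4}$$

**Remark II.3.** Such a pair $(\mathcal C,X)$ always exists. Treat the $c_i$, $i\in I$, as independent complex variables in a small polydisc, and choose a norm with $\|A\|<1$. Then $X\mapsto f(X(\zeta^{-1}\cdot),U(\zeta^{-1}\cdot))$ is a contraction on a small ball of bounded holomorphic maps. Iterating from $X=0$ gives a solution of (4), which attracts nearby trajectories. For a linear system we take $\mathcal C=\mathbb R^{2mq}$ and $X$ linear.

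For $g\in G$, consider the trajectory $x(k)=X(\zeta^kgc)$, $u(k)=U(\zeta^kgc)$. Evaluating it at $k=\ell$ makes $\mathbf x_{\rm ini},\mathbf u_f,\mathbf y_f$ functions on $G$. By equidistribution, or by the law of large numbers for pooled records, the mean training loss converges to
$$J(F,\Gamma)=\int_G\|\mathbf y_f-F(\mathbf x_{\rm ini})-\Gamma\mathbf u_f\|^2\,dg .$$
We work with this limit, so that the length of the record is never the obstruction.

### A. Problem Statement

Let $\mathcal H\subseteq L^2(G)$ be the closure of the functions $\phi(\mathbf x_{\rm ini})$ with $\phi$ scalar and admissible. It consists of the square-integrable functions $\phi(\mathbf x_{\rm ini})$ with $\phi$ Borel and $\phi(0)=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal H^\perp$, applied entrywise, and define
$$S(c):=\int_G(\Pi\mathbf u_f)(\Pi\mathbf u_f)^\top dg,\qquad\text{so that}\qquad v^\top S(c)v=\inf_{\phi}\int_G\big(v^\top\mathbf u_f-\phi(\mathbf x_{\rm ini})\big)^2dg.\tag{5}$$
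This is the analogue of the conditional covariance in [10]. The best loss achievable with a given input matrix is
$$J^*(\Gamma):=\inf_FJ(F,\Gamma)=\|\Pi\mathbf y_f-\Gamma\,\Pi\mathbf u_f\|_{L^2}^2 .$$
For any minimizer $\Gamma^*$, the normal equations give
$$J^*(\Gamma)=J^*(\Gamma^*)+\operatorname{tr}\big((\Gamma-\Gamma^*)S(c)(\Gamma-\Gamma^*)^\top\big).\tag{6}$$

**Definition II.4.** The experiment is *informative* if $S(c)\succ0$, that is, if $\Gamma^*$ is unique.

Informativity also secures the second regression of [3]. Take any admissible observables that are linearly independent on $G$. If $S(c)\succ0$, then by (5) the Gram matrix of $\operatorname{col}(\varphi(\mathbf x_{\rm ini}),\mathbf u_f)$ is positive definite. The corresponding data matrix $\operatorname{col}(\mathbf Z_p,\mathbf U_f)$ therefore has full row rank once enough data are collected.

**Problem II.5.** Given $n,m,T_{\rm ini}$ and $N$, find the frequency sets for which almost every multisine is informative.

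## III. Observables that absorb the future input

We first introduce coordinates in which the past window consists, to first order, of consecutive samples of $m$ scalar multisines. For $b=(b_{ai})$ with $1\le a\le m$ and $i\in I$, define
$$w_{a,j}(b):=\sum_{i\in I}b_{ai}\zeta_i^j .$$
We repeatedly use the Vandermonde property that, for an interval $K$ and $Z\subseteq I$,
$$\operatorname{rank}\,(\zeta_i^j)_{j\in K,\,i\in Z}=\min(|K|,|Z|).\tag{7}$$

**Lemma III.1.** Let Assumption II.1 hold. There are integers $d_1,\dots,d_m\ge0$ with sum $d$, an invertible change of coefficients $b_i=W_ic_i$ with $b_{-i}=\bar b_i$, and analytic maps $\Phi,\Theta$ vanishing at the origin, such that:

1. $\mathbf x_{\rm ini}=\Theta(\Phi(gb))$, where $\Phi$ takes values in $\mathbb R^d$ and $D\Theta(0)$ is injective;
2. the linear part of $\Phi$ is $\bar\Phi:=(w_{a,j})_{0\le j<d_a}$;
3. $\operatorname{col}(\bar\Phi(gb),\mathbf u_f)$ is a fixed invertible linear image of $(w_{a,j}(gb))_{0\le j<d_a+N}$.

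For a linear system, $\Phi$ and $\Theta$ are linear.

*Proof.* The Brunovský form [15] of $(A,B)$ provides indices $\kappa_a\ge0$ with sum $n$, and linear functions $w_a$ of $(x,u)$, with the following property. Along trajectories of the linearization, and for each $s\ge0$, the vectors
$$(x(0),u(0),\dots,u(s-1))\qquad\text{and}\qquad(w_a(j))_{0\le j<\kappa_a+s}$$
are related by a fixed invertible matrix.

Differentiating (4) shows that the linear part of $X$ is the steady state of the linearization. On that steady state, $w_a(j)=w_{a,j}(b)$ with $b_i=W_ic_i$ for some $m\times m$ matrices $W_i$. These are invertible because $u$ is a linear combination of shifts of $w$.

Set $d_a:=\kappa_a+\ell$. Let $\Phi$ be $(X(c),U(c),\dots,U(\zeta^{\ell-1}c))$ multiplied by the above matrix for $s=\ell$. The window is an analytic function $\Theta$ of this vector, and $D\Theta(0)$ is injective by observability. The case $s=\ell+N$ gives item 3. ∎

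The substitution $c\mapsto b$ commutes with phase shifts and preserves null sets, so we use $b$ and $c$ interchangeably. We can now state the negative result.

**Theorem III.2.** Let Assumption II.1 hold and let $r<d$. There is an open set $\mathcal O\subseteq\mathcal C$, containing an initial segment of almost every ray from the origin, such that for almost every $c\in\mathcal O$
$$S(c)=0\qquad\text{and}\qquad J^*(\Gamma)=0\quad\text{for every }\Gamma .$$
If $2r<d$, then for almost every $c\in\mathcal O$ and every $\Gamma$, some admissible $F$ makes (2) exact at every sample. For a linear system, $\mathcal O$ has full measure.

*Proof.* Let $G':=(G\setminus\{\mathbf 1\})\cup\{0\}$ and $E(b,g):=\Phi(gb)-\Phi(b)$. We claim that for each $\delta>0$ there is $\varepsilon_\delta>0$ such that $\partial_bE(b,g)$ is onto whenever
$$\|b\|<\varepsilon_\delta,\qquad\min_{a,i}|b_{ai}|>\delta\|b\|,\tag{8}$$
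$g\in G'$ and $E(b,g)=0$.

Suppose not, and take counterexamples with $b\to0$. Along a subsequence, $b/\|b\|\to\hat b$, which has no zero entry, and $(g-\mathbf 1)/\|g-\mathbf 1\|\to\gamma\ne0$. Dividing $E=0$ by $\|b\|\,\|g-\mathbf 1\|$ and passing to the limit gives $\bar\Phi(\gamma\hat b)=0$. Let $Z:=\{i\in I:\gamma_i\ne0\}$. By (7), this relation forces $|Z|>d_a$ for every $a$. By (7) again, the map $e\mapsto\bar\Phi(\gamma e)$ is onto. On the other hand,
$$\partial_bE(b,g)\,e=D\Phi(gb)\big((g-\mathbf 1)e\big)+\big(D\Phi(gb)-D\Phi(b)\big)e,$$
and the last term is $O(\|g-\mathbf 1\|\,\|b\|\,\|e\|)$. Hence $\partial_bE/\|g-\mathbf 1\|$ converges to a surjective map, a contradiction.

Decrease $\varepsilon_\delta$ so that the ball of that radius lies in $\mathcal C$ and $\Theta$ is injective on its image under $\Phi$. Let $\mathcal O$ be the union of the sets (8) over $\delta>0$. It is invariant under phase shifts. For a linear system, homogeneity allows $\varepsilon_\delta=\infty$.

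By the claim, $\mathcal Z:=\{(b,g)\in\mathcal O\times G':E(b,g)=0\}$ is a countable union of manifolds of dimension at most $2mq+r-d<2mq$. Its projection $\mathcal B$ onto $\mathcal O$ is thus a $\sigma$-compact null set. By Fubini's theorem, for almost every $b\in\mathcal O$ the set
$$G_b:=\{g\in G:gb\notin\mathcal B\}$$
has full measure. On $G_b$, the map $g\mapsto\mathbf x_{\rm ini}$ is injective and nonzero. Its inverse is Borel by the Lusin–Souslin theorem. Hence $\mathcal H=L^2(G)$ and $\Pi=0$, which proves the first statement.

If $2r<d$, then $G\mathcal B$ is null, being a smooth image of $G\times\mathcal Z$. So $G_b=G$ for almost every $b\in\mathcal O$. The window then maps $G$ homeomorphically onto a compact set that misses the origin. Tietze's theorem extends $\mathbf y_f-\Gamma\mathbf u_f$ from this set to an admissible $F$. ∎

When the rank is smaller still, the past inputs alone cause the failure.

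**Corollary III.3.** Let $2r<m\ell$. For almost every $c\in\mathbb R^{2mq}$, there is an admissible $H$ with $\mathbf u_f(k)=H(\mathbf u_{\rm ini}(k))$ for all $k$. Consequently, for every $\Gamma'$, the predictors
$$(F,\Gamma)\qquad\text{and}\qquad\big(F+(\Gamma-\Gamma')H,\ \Gamma'\big)$$
agree at every sample. This holds for any output record, from any system and with any noise.

*Proof.* Repeat the preceding proof with the linear map $\Phi=\mathbf u_{\rm ini}$, with $b=c$ and $d_a=\ell$. ∎

**Remark III.4.** For $m=1$ and $T_{\rm ini}\ge4$, the corollary covers any number of harmonics of one frequency. No order of persistency of excitation therefore guarantees informativity. Validation on a continuation of the same multisine cannot distinguish the two predictors either.

## IV. Informative experiments with a rank independent of the horizon

Assume now that the experiment is nonresonant and $r\ge d$. Identify $G_0$ with $\mathbb T^r$ through an isomorphism $t\mapsto(t^{\alpha_i})_i$, and write $tb$ for the corresponding phase shift of $b$. The exponents $\alpha_i\in\mathbb Z^r$, $i\in I$, generate $\mathbb Z^r$ and satisfy $\alpha_{-i}=-\alpha_i$. By nonresonance they are distinct, and hence nonzero. For a map $P$ on $\mathbb T^r$, let $DP$ denote its Jacobian with respect to the angles $\theta$, where $t=e^{\mathrm i\theta}$.

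Our instruments come from the following standard fact. For one sinusoid, it says that a static nonlinearity produces no quadrature component.

**Lemma IV.1.** If $P:\mathbb T^r\to\mathbb R^r$ is smooth and $\phi$ is continuous, then $\int_{\mathbb T^r}\phi(P)\det DP=0$.

*Proof.* For smooth $\phi$, the form $\phi\,dw_1\wedge\dots\wedge dw_r$ is exact on $\mathbb R^r$. Its pullback integrates to zero by Stokes' theorem. Uniform approximation gives the general case. ∎

It remains to show that these instruments detect every direction of the future input. We call a property *generic* if it holds outside the zero set of a nonzero polynomial in the $2mq$ variables $b_{ai}$, treated as independent complex numbers. We call $b$ *real* if $b_{a,-i}=\bar b_{ai}$. A generic property holds for almost every real $b$.

**Lemma IV.2.** Let $K_1,\dots,K_m$ be intervals with $\sum_a|K_a|\le2q$. For generic $b$, the functions $t\mapsto w_{a,j}(tb)$, $j\in K_a$, are linearly independent.

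*Proof.* The monomials $t^{\alpha_i}$ are independent, so we need the matrix $(b_{ai}\zeta_i^j)$ to have full row rank. One example suffices. Choose disjoint sets $Z_a\subseteq I$ with $|Z_a|=|K_a|$, let $(b_{ai})_i$ be the indicator of $Z_a$, and use (7). ∎

The main technical step is the following result, proved in the Appendix.

**Proposition IV.3.** Let $K_1,\dots,K_m$ be intervals with $\sum_a|K_a|=r$, and let $P(t):=(w_{a,j}(tb))_{j\in K_a}$. For generic real $b$, the following holds. If $\chi\in\operatorname{span}\{t^{\alpha_i}:i\in I\}$ satisfies
$$\int_{\mathbb T^r}\chi\,\psi(P)\det DP=0\qquad\text{for every monomial }\psi,\tag{9}$$
then $\chi$ is a linear combination of the entries of $P$.

With these tools we can prove the main result. Let $\Gamma_0$ be the block lower triangular Toeplitz matrix of the Markov parameters $CB,\dots,CA^{N-1}B$.

**Theorem IV.4.** Let Assumption II.1 hold, let the experiment be nonresonant, and suppose that
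$$r\ge n+m\ell\qquad\text{and}\qquad2q\ge n+m\ell+mN.\tag{10}$$
Then $S(c)\succ0$ for all $c\in\mathcal C$ outside the zero set of a nonzero analytic function. Moreover, for almost every $c$ there is $\sigma>0$ such that, for all small $\varepsilon>0$,
$$S(\varepsilon c)\succeq\sigma\varepsilon^2I_{mN},\qquad\Gamma^*(\varepsilon c)=\Gamma_0+O(\varepsilon).\tag{11}$$
For a linear system, $\Gamma^*=\Gamma_0$ whenever $S(c)\succ0$.

*Proof.* We extend $\Phi(tb)$ to a map $\mathbb T^r\to\mathbb R^r$ in two ways:

- $P^+$ appends $w_{1,j}(tb)$ for $d_1\le j<d_1+r-d$;
- $P^-$ appends $w_{1,j}(tb)$ for $-(r-d)\le j<0$.

If $r=d$, nothing is appended. Replacing $\Phi$ by $\bar\Phi$ gives maps $\bar P^\pm$ of the form treated in Proposition IV.3. An *instrument* is a function $\iota=\psi(P^\pm)\det DP^\pm$ with $\psi$ a monomial. We write $\bar\iota$ for its counterpart built from $\bar P^\pm$.

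Fix a generic real $b$, and suppose that $v\in\mathbb R^{mN}$ satisfies $\int v^\top\mathbf u_f\,\bar\iota=0$ for all instruments. By Proposition IV.3, $v^\top\mathbf u_f$ lies both in the span of the entries of $\bar P^+$ and in that of $\bar P^-$. Together these maps have $2r-d\le2q$ distinct entries, which are independent by Lemma IV.2. So $v^\top\mathbf u_f$ lies in the span of their common entries, namely those of $\bar\Phi$. Since $d+mN\le2q$, Lemmas III.1 and IV.2 show that the entries of $\operatorname{col}(\bar\Phi,\mathbf u_f)$ are independent. Hence $v=0$.

We can therefore choose instruments $\iota_1,\dots,\iota_{mN}$ such that the matrix $\bar M(b)$ with columns $\int\mathbf u_f\,\bar\iota_s$ is invertible at this $b$. Thus $\det\bar M$ is a nonzero polynomial. Let $M(b)$ have columns $M_s:=\int\mathbf u_f\,\iota_s$. It is analytic on $\mathcal C$.

Put $e_s:=r+\deg\psi_s$, where $\psi_s$ is the monomial in $\iota_s$. As $\varepsilon\to0$, we have $\varepsilon^{-e_s}\iota_s(\varepsilon b)\to\bar\iota_s(b)$ uniformly on $\mathbb T^r$. Since $\mathbf u_f$ is linear in $b$,
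$$\varepsilon^{-1-e_s}M_s(\varepsilon b)\to\bar M_s(b).\tag{12}$$
In particular, $\det M$ is not identically zero. As $\mathcal C$ is connected, its zero set is null.

The window is a function of each of $P^\pm$. Lemma IV.1 therefore gives, for every admissible $\phi$,
$$v^\top M_s=\int_{\mathbb T^r}\big(v^\top\mathbf u_f-\phi(\mathbf x_{\rm ini})\big)\iota_s .$$
The Cauchy–Schwarz inequality and (5) yield
$$|v^\top M_s|^2\le[G:G_0]\;\|\iota_s\|_{L^2(\mathbb T^r)}^2\;v^\top Sv.\tag{13}$$
Hence $S\succ0$ wherever $\det M\ne0$.

If $\det\bar M(b)\ne0$, evaluate (13) at $\varepsilon b$, divide by $\varepsilon^{2e_s}$ and sum over $s$. By (12), this gives the first bound in (11). Finally, observability provides a matrix $F_0$ with
$$\mathbf y_f=F_0\mathbf x_{\rm ini}+\Gamma_0\mathbf u_f+O(\varepsilon^2)$$
uniformly on $G$. By (6), in the Frobenius norm,
$$\sigma\varepsilon^2\|\Gamma^*-\Gamma_0\|^2\le J^*(\Gamma_0)=O(\varepsilon^4).$$
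For a linear system, $J^*(\Gamma_0)=0$, which completes the proof. ∎

**Remark IV.5.** The first conclusion holds throughout $\mathcal C$, not only at small amplitudes. Neither conclusion requires the system to have an exact Koopman embedding.

### A. Exactness of the excitation condition

Combining the two theorems solves Problem II.5 for nonresonant experiments.

**Theorem IV.6.** Fix $n,m,p,T_{\rm ini},N$ such that Assumption II.1 can be met. For a nonresonant experiment, the following are equivalent:

- (a) Condition (10) holds.
- (b) For every system satisfying Assumption II.1, almost every $c\in\mathcal C$ is informative.
- (c) For some system satisfying Assumption II.1, $\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}\lambda_{\min}(S(\varepsilon c))>0$ on a set of $c$ of positive measure.

*Proof.* Theorem IV.4 shows that (a) implies (b). For a linear system $S(\varepsilon c)=\varepsilon^2S(c)$, so (b) implies (c).

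Suppose that (a) fails, and take any system satisfying Assumption II.1. If $r<d$, Theorem III.2 and Fubini's theorem show that, for almost every $c$, we have $S(\varepsilon c)=0$ for almost all small $\varepsilon$.

Otherwise $d\le r\le q$ and $2q<d+mN$. The entries of $\operatorname{col}(\bar\Phi,\mathbf u_f)$ lie in a space of dimension $2q$, so they are dependent. Those of $\bar\Phi$ are generically independent by Lemma IV.2. Hence some $v^\top\mathbf u_f$ with $v\ne0$ is a linear function of $\bar\Phi$, and therefore of the linearized window. Using this linear function in (5) gives $v^\top S(\varepsilon c)v=O(\varepsilon^4)$. In both cases (c) fails. ∎

**Remark IV.7.** Nonresonance cannot be dropped. Take a first-order scalar linear system with $T_{\rm ini}=1$ and $N=3$. Use the frequencies $2\pi/3$ and $\omega$, with $\omega/\pi$ irrational, so that (10) holds. If the periodic tone takes three distinct values and the other tone is small, then $y(k)$ reveals $k$ modulo $3$. The quadrature component of the periodic tone then belongs to $\mathcal H$. This component is a linear combination of $y(k)$ and $\mathbf u_f(k)$, and it is not a multiple of $y(k)$. So $S$ is singular on an open set of coefficients.

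## V. Illustrative Examples

The first two examples use the system $y(k+1)=\rho y(k)+u(k)$ with $0<|\rho|<1$. We take $N=1$ and $0<\omega<\pi/3$ with $\omega/\pi$ irrational. The true input gain is $\Gamma_0=1$.

*a) An exact fit with the wrong sign.* Let $T_{\rm ini}=3$, and choose the two-tone input for which $y(k)=\cos\omega k+\sin3\omega k$. Here $2q=4=d+N$, so the classical condition holds, but $r=1<d=3$. Put $\theta:=\omega(k-1)$. The addition formulas give
$$\eta:=\frac{y(k)+y(k-2)-2\cos(3\omega)\,y(k-1)}{2(\cos\omega-\cos3\omega)}=\cos\theta$$
and $y(k)-y(k-2)=-2\sin\omega\sin\theta+2\sin3\omega\cos3\theta$. Expanding $y(k+1)$ in the same way yields $y(k+1)=\Lambda(\mathbf y_{\rm ini}(k))$, where
$$\begin{aligned}\Lambda:={}&\cos(\omega)\,\big(y(k)-y(k-2)\big)+\cos(2\omega)\,\eta+\cos(6\omega)\,\big(y(k-1)-\eta\big)\\&+2\sin(3\omega)(\cos3\omega-\cos\omega)(4\eta^3-3\eta).\end{aligned}$$
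Take the single cubic observable $\varphi:=2\Lambda-\rho y(k)$. On the data it equals $\rho y(k)+2u(k)$, and so
$$y(k+1)=\varphi(\mathbf x_{\rm ini}(k))-u(k)\qquad\text{for all }k.$$
The training error is zero and $\operatorname{col}(\mathbf Z_p,\mathbf U_f)$ has full row rank, yet the fitted input gain is $-1$.

*b) The threshold case.* Let $T_{\rm ini}=1$ and $y(k)=\cos\theta$ with $\theta=\omega k$, so that $r=d=1$. Then
$$u=(\cos\omega-\rho)\cos\theta-\sin\omega\sin\theta .$$
On each half circle, $u$ is a function of $y$, but the two functions disagree. The instrument $dy/d\theta=-\sin\theta$ detects this, and $S=\tfrac12\sin^2\omega$. By Theorem IV.4, $\lceil(N+1)/2\rceil$ harmonics of one such frequency, with generic coefficients, are informative for horizon $N$. The regressors then lie on a single closed curve in $\mathbb R^{N+1}$.

*c) The cart–spring–damper experiment.* This experiment in [3] has $n=2$, $m=1$, $T_{\rm ini}=5$ and $N=15$, with $25$ sinusoids of common period $1000$. Condition (10) reads $r\ge6$ and $q\ge11$. A single periodic record has $r=0$. The condition is met by pooling random-phase realizations, which gives $r=25$, or by one nonresonant record with six independent frequencies. This does not imply that the small network trained in [3] found a wrong predictor, since a restricted model class may exclude the spurious solutions.

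## VI. Conclusions and Future Works

We have found the exact excitation condition for identifying the input matrix of a Koopman subspace predictor with learned observables from nonresonant multisine data. Learning the observables adds one requirement to the classical count of spectral lines: the experiment needs as many independent frequencies as the past window has degrees of freedom. A longer horizon can be served by adding harmonics, whereas a longer window requires new independent frequencies.

### A. Future Works

Our positive results concern generic coefficients and the infinite-data loss without noise. Finite-sample bounds and prescribed amplitude spectra remain open. For a fixed nonlinear system, Theorem III.2 is proved only at small amplitudes. It would also be useful to find the corresponding threshold for the state-dependent input matrices of [16].

## Appendix: Proof of Proposition IV.3

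We extend $P$ to $(\mathbb C^*)^r$ by $P_{a,j}(t)=\sum_{i\in I}b_{ai}\zeta_i^jt^{\alpha_i}$ and show that its monodromy is the full symmetric group. For sparse systems with freely varying coefficients, such results are due to Esterov [17]. They do not apply here, because entries with the same index $a$ share their coefficients. We follow the classical route through simple branching.

We use one fact about fiber dimension. If a constructible family over the space of complex $b$ has dimension at most $2mq+e$, then its generic fiber has dimension at most $e$, and is empty if $e<0$.

**Step 1: growth.** Let $\mu(t):=\max_i|t^{\alpha_i}|$. We claim that, for generic $b$, there is $L>0$ with
$$\mu(t)\le L(1+\|P(t)\|).\tag{14}$$

The variety $Y:=\{(t^{\alpha_i})_{i\in I}\}\subset\mathbb C^{2q}$ has dimension $r$, so its set $Y_\infty$ of projective points at infinity has dimension $r-1$. If (14) fails, a limit of the vectors $(t^{\alpha_i})_i/\mu(t)$ gives a point $[v]\in Y_\infty$ with
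$$\sum_ib_{ai}\zeta_i^jv_i=0\qquad\text{for all }a\text{ and all }j\in K_a.$$
The points of $Y_\infty$ with a given support $Z$ form a set of dimension at most $\min(r,|Z|)-1$. By (7), each of them imposes
$$\sum_a\min(|K_a|,|Z|)\ge\min(r,|Z|)$$
independent linear conditions on $b$. The pairs $(b,[v])$ thus have dimension less than $2mq$, which proves the claim.

The exponents are symmetric and span $\mathbb R^r$, so $\log\mu$ is a norm of $(\log|t_1|,\dots,\log|t_r|)$. By (14), $P$ is proper. Its fibers are compact affine varieties and hence finite. So $P$ is a branched covering of $\mathbb C^r$, of some degree $\nu$. Let $R$ be its critical hypersurface and $\Delta:=P(R)$.

**Step 2: one Laurent polynomial.** For $\beta\in\mathbb C^{2q}$, let $Q_\beta:=\sum_i\beta_it^{\alpha_i}$. Call a critical point of $Q_\beta$ *bad* if it is degenerate or shares its critical value with another critical point.

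The condition for $t$ to be critical is $\sum_i\beta_it^{\alpha_i}\alpha_i=0$, which consists of $r$ independent linear equations in $\beta$. The critical pairs $(\beta,t)$ therefore form a smooth irreducible variety $\Sigma$ of dimension $2q$. Its projection to $\beta$ is dominant, because for real $\beta$ the function $Q_\beta$ has a maximum on $\mathbb T^r$.

Over a Zariski open set, this projection is a finite unramified covering. There, all critical points $t_k(\beta)$ are nondegenerate and locally holomorphic in $\beta$. The gradient of the critical value $Q_\beta(t_k(\beta))$ is $(t_k(\beta)^{\alpha_i})_i$. These gradients differ for different $k$, since the $\alpha_i$ generate $\mathbb Z^r$. The critical values are thus distinct on a nonempty open set. The bad pairs form a constructible subset of $\Sigma$ that is not dense, so their dimension is at most $2q-1$.

**Step 3: combinations of the entries of $P$.** For $[\eta]\in\mathbb P^{r-1}$, we have $\eta^\top P=Q_\beta$ with
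$$\beta_i=\sum_ab_{ai}\,\eta_a(\zeta_i),\qquad\eta_a(s):=\sum_{j\in K_a}\eta_{a,j}s^j .$$
Let $Z:=\{i\in I:\eta_a(\zeta_i)=0\text{ for all }a\}$ and $z:=|Z|$. We bound the dimension of the triples $(b,[\eta],t)$ in which $t$ is a bad critical point of $\eta^\top P$.

If $z=0$, the map $b\mapsto\beta$ is onto. By Step 2, these triples have dimension at most
$$(r-1)+(2mq-2q)+(2q-1)=2mq+r-2.$$

If $z\ge1$, then by (7) the point $[\eta]$ ranges over a set of dimension at most $r-z-1$. The coefficients $\beta_i$ with $i\notin Z$ are free. Their exponents span a space of dimension at least $r-\lfloor z/2\rfloor$, because a vector $\alpha_i$ can drop out of the span only if both $i$ and $-i$ lie in $Z$. Counting all critical points, bad or not, gives dimension at most
$$(r-z-1)+r+2mq-\big(r-\lfloor z/2\rfloor\big)\le2mq+r-2.$$

Hence, for generic $b$, the points $t$ that are bad for some $\eta\neq0$ form a set of dimension at most $r-2$.

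**Step 4: monodromy.** Remove from $\Delta$ its singular points and the images under $P$ of:

- the points that are bad for some $\eta\neq0$;
- the singular points of $R$;
- the smooth points of $R$ at which $P|_R$ has rank less than $r-1$.

By Step 3 and the finiteness of $P$, the removed set has a closure of dimension at most $r-2$.

Let $w\in\Delta$ lie outside this closure, and let $\eta$ be a conormal to $\Delta$ at $w$. At any critical point $t$ over $w$, the differential of $P$ has image exactly $T_w\Delta$. So $t$ is a critical point of $\eta^\top P$ with value $\eta^\top w$. Since $t$ is not bad, it is nondegenerate, and it is the only critical point of $P$ over $w$.

Choose local coordinates $w'$ centered at $w$ with $\Delta=\{w_r'=0\}$ and $\eta^\top(\,\cdot-w)=w_r'+O(\|w'\|^2)$. Near $t$, use the coordinates $s_j:=w_j'\circ P$ for $j<r$, together with a local equation $s_r$ of $R$. Both $w_r'\circ P$ and its $s_r$-derivative vanish on $R$, so
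$$w_r'\circ P=s_r^2\,\gamma(s)$$
with $\gamma$ holomorphic. The quadratic part of $\eta^\top P$ is $\gamma(0)s_r^2$ plus a form in $s_1,\dots,s_{r-1}$. Nondegeneracy forces $\gamma(0)\ne0$. A small loop around $\Delta$ at $w$ therefore exchanges exactly two sheets.

Since $\mathbb C^r$ is simply connected, conjugates of such loops generate $\pi_1(\mathbb C^r\setminus\Delta)$. The monodromy is transitive because $(\mathbb C^*)^r\setminus P^{-1}(\Delta)$ is connected. A transitive permutation group generated by transpositions is the full symmetric group $\mathfrak S_\nu$.

**Step 5: the moments.** Let $b$ be generic and real. The Laurent polynomial $\det DP$ is nonzero, so $P(\mathbb T^r)$ has interior in $\mathbb R^r$. Choose $w_0\in P(\mathbb T^r)\setminus\Delta$, and let $t_1(w),\dots,t_\nu(w)$ be the inverse branches of $P$ near $w_0$.

For real $w$ near $w_0$, we have $t_k(w)\in\mathbb T^r$ if and only if $t_k(w_0)\in\mathbb T^r$. This follows from the real inverse function theorem and the closedness of $\mathbb T^r$. For these branches let $\epsilon_k$ be the sign of $\det DP$, and for the others let $\epsilon_k:=0$.

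By the Weierstrass theorem, (9) holds for all continuous $\psi$. Take $\psi$ supported near $w_0$ and change variables in (9) and in Lemma IV.1. This gives
$$\sum_k\epsilon_k\,\chi(t_k(w))=0,\qquad\sum_k\epsilon_k=0 .$$
The first identity holds for real $w$ near $w_0$, and hence for complex $w$ near $w_0$. Since some $\epsilon_k$ is nonzero, the second lets us number the branches so that $\epsilon_1=1$ and $\epsilon_2=-1$.

By Step 4, analytic continuation yields $\sum_k\epsilon_k\,\chi(t_{\pi(k)})=0$ for every $\pi\in\mathfrak S_\nu$. Subtracting the identity for $\pi\circ(1\,2)$ gives $\chi(t_{\pi(1)})=\chi(t_{\pi(2)})$. So $\chi$ takes the same value on all sheets.

Consequently $\chi=\phi\circ P$ off $P^{-1}(\Delta)$, with $\phi$ holomorphic on $\mathbb C^r\setminus\Delta$. By (14), $|\phi(w)|\le L'(1+\|w\|)$ for some $L'$. Riemann's extension theorem and Liouville's theorem show that $\phi$ is affine. Its constant term is zero because no $\alpha_i$ vanishes. Hence $\chi$ is a linear combination of the entries of $P$. ∎

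## References

[1] M. Korda and I. Mezić, "Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control," *Automatica*, 2018.

[2] M. Lazar, "Basis-functions nonlinear data-enabled predictive control: Consistent and computationally efficient formulations," *European Control Conference*, 2024.

[3] T. de Jong, V. Breschi, M. Schoukens and M. Lazar, "Koopman data-driven predictive control with robust stability and recursive feasibility guarantees," arXiv:2405.01292, 2024.

[4] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, 2005.

[5] S. Boyd and S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, 1986.

[6] G. Giacomelli, M. Klädtke, C. Lu, S. Weiland, M. Schulze Darup and V. Breschi, "When persistency is not exciting in data-driven predictive control," arXiv:2607.21280, 2026.

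[7] M. Alsalti, V. G. Lopez and M. A. Müller, "On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems," *IEEE Control Systems Letters*, 2023.

[8] X. Shang, J. Cortés and Y. Zheng, "Willems' fundamental lemma for nonlinear systems with Koopman linear embedding," *IEEE Control Systems Letters*, 2024.

[9] N. Boullé, D. Halikias, S. E. Otto and A. Townsend, "A zero-one law for one-shot system identification," arXiv:2607.15832, 2026.

[10] P. M. Robinson, "Root-N-consistent semiparametric regression," *Econometrica*, 1988.

[11] T. Sauer, J. A. Yorke and M. Casdagli, "Embedology," *Journal of Statistical Physics*, 1991.

[12] K. Barański, Y. Gutman and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, 2020.

[13] F. Pakovich, "On rational functions orthogonal to all powers of a given rational function on a curve," arXiv:0910.2105.

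[14] A. Álvarez, J. L. Bravo and C. Christopher, "On the trigonometric moment problem," *Ergodic Theory and Dynamical Systems*, 2014.

[15] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, 1970.

[16] L. C. Iacob, R. Tóth and M. Schoukens, "Koopman form of nonlinear systems with inputs," *Automatica*, 2024.

[17] A. Esterov, "Galois theory for general systems of polynomial equations," *Compositio Mathematica*, 2019.
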